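# Second order asymptotic directions of convex sets: a midpoint proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flores-Bazán, Hadjisavvas and Lara characterized the second order asymptotic cone of a convex set $K\subseteq\mathbb R^n$, not necessarily closed, in terms of half-lines associated with a point of its relative interior. We prove their characterization directly from the definitions, by taking the midpoint of two points of $K$. No projection and no earlier result on asymptotic cones is needed; the classical first order characterization is obtained as a special case. We also deduce their two difference quotient formulas for the second order asymptotic function of a proper convex function, at directions where the first order asymptotic function is finite.

**Key words.** Asymptotic cone; second order asymptotic cone; convex set; relative interior; second order asymptotic function.

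## 1 Introduction

An asymptotic direction $u$ of a set $K$ records the leading term of a sequence escaping to infinity in $K$. Hadjisavvas and Luc [4] introduced second order asymptotic directions in order to record the next term, and used them in optimality conditions and in closedness criteria for sums of sets. These directions form a cone $K^{\infty2}[u]$, whose definition involves a sequence of points and two sequences of scalars.

For convex sets the sequences can be eliminated. Flores-Bazán, Hadjisavvas and Lara [2, Proposition 3.4] proved that, if $K\subseteq\mathbb R^n$ is convex and $x\in\operatorname{ri}K$, then $u$ is an asymptotic direction and $v\in K^{\infty2}[u]$ exactly when, for each $s>0$, the point $x+tu+sv$ lies in $K$ for all large $t$. Their calculus for second order cones and functions in the convex case rests on this theorem. For later developments we refer to [3, 5].

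The substantial part of the theorem is the passage from sequences to half-lines. The only proof of it known to us is the one in [2], which projects $K$ onto $u^\perp$ and combines five facts:

1. the invariance of $K^{\infty2}[u]$ under translations along $u$, from [4];
2. the decomposition of $K^{\infty2}[u]$ by means of canonic directions [2, Proposition 3.2];
3. the inclusion of the canonic directions in the asymptotic cone of the projection [2, Proposition 3.3];
4. the commutation of relative interiors with linear maps [6, Theorem 6.6];
5. the first order characterization of asymptotic directions [1, Proposition 2.1.8], applied both to the projection and to $K$.

The proof given here uses none of them. Suppose that $x=0$ and that $x_k=s_k(t_ku+v_k)\in K$, with $s_k,t_k\to+\infty$ and $v_k\to v$. Then
$$
st_ku+sv\quad\text{is the midpoint of}\quad \frac{2s}{s_k}\,x_k\quad\text{and}\quad 2s(v-v_k),
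$$
and both of these points belong to $K$ when $k$ is large. The error $v-v_k$ is thus removed exactly, so no closure has to be taken.

The two devices involved are classical. Contracting a distant point towards a base point is the usual way of treating recession cones [6, Section 8], and absorbing an error in a neighborhood of an interior point is the usual proof of the line segment principle [6, Theorem 6.1]. Our contribution is the observation that, applied together to the defining sequence, they give the second order theorem at once. The theorem itself is due to the authors of [2], and we prove its easy implications as they do.

Section 2 fixes the notation. Section 3 contains the proof, followed by two consequences for cones. In Section 4 we deduce the formulas of [2, Proposition 4.10] for convex functions. Statement numbers and comparisons with [2] refer to its preprint version.

## 2 Basic definitions

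The affine hull of $K\subseteq\mathbb R^n$ is written $\operatorname{aff}K$. A point $x\in K$ belongs to the relative interior $\operatorname{ri}K$ if $K$ contains all points of $\operatorname{aff}K$ that are close enough to $x$. The asymptotic cone of $K$ is
$$
K^\infty=\Big\{u\in\mathbb R^n:\ \frac{x_k}{s_k}\to u\ \text{ for some } x_k\in K,\ s_k\to+\infty\Big\}.
$$

**Definition 2.1** ([4, 2]) *Let $K\subseteq\mathbb R^n$ be nonempty and $u\in\mathbb R^n$. The second order asymptotic cone $K^{\infty2}[u]$ consists of the vectors $v$ for which there are $x_k\in K$ and $s_k,t_k\to+\infty$ with*
$$
v_k:=\frac{x_k}{s_k}-t_ku\ \to\ v. \tag{1}
$$

Dividing (1) by $t_k$ gives
$$
\frac{x_k}{s_kt_k}\to u, \tag{2}
$$
so (1) forces $u\in K^\infty$. The definitions also show that $K^{\infty2}[0]=K^\infty$. Neither cone changes when $K$ is translated, because $x/s_k\to0$ for every fixed $x$.

A function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper if $\operatorname{dom}f=\{x:f(x)<+\infty\}$ is nonempty. Its epigraph is $\operatorname{epi}f=\{(x,\alpha)\in\mathbb R^n\times\mathbb R:f(x)\le\alpha\}$. As in [2], the asymptotic function $f^\infty$ of a proper $f$ and, when $f^\infty(u)$ is finite, the second order asymptotic function $f^{\infty2}(u;\cdot)$ are the extended real valued functions defined by
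$$
\operatorname{epi}f^\infty=(\operatorname{epi}f)^\infty,\qquad
\operatorname{epi}f^{\infty2}(u;\cdot)=(\operatorname{epi}f)^{\infty2}[(u,f^\infty(u))]. \tag{3}
$$

## 3 Second order asymptotic cones

### 3.1 The characterization

We state [2, Proposition 3.4] together with the variant $(b')$ noted there after the proof.

**Proposition 3.1** *For a convex set $K\subseteq\mathbb R^n$, a point $x\in\operatorname{ri}K$ and vectors $u,v\in\mathbb R^n$, the following conditions are equivalent.*

$(a)$ *$u\in K^\infty$ and $v\in K^{\infty2}[u]$.*

$(b)$ *For each $s>0$, one has $x+tu+sv\in K$ for all sufficiently large $t$.*

$(b')$ *For each $s>0$, one has $x+tu+sv\in\operatorname{ri}K$ for all sufficiently large $t$.*

$(c)$ *$x+s_kt_ku+s_kv\in K$ for some sequences $s_k,t_k\to+\infty$.*

**Proof.** After a translation, $x=0$. Then $L=\operatorname{aff}K$ is a linear subspace, and $K$ contains a neighborhood $N$ of $0$ in $L$.

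$(a)\Rightarrow(b)$. Take $x_k,s_k,t_k,v_k$ as in (1). The closed subspace $L$ contains $u$ by (2), hence it contains each $v_k$, and hence $v$. Fix $s>0$. For large $k$, the point $2s(v-v_k)$ lies in $N\subseteq K$, and the point $(2s/s_k)x_k$ lies in the segment $[0,x_k]\subseteq K$. Their midpoint is
$$
s(v-v_k)+s(t_ku+v_k)=st_ku+sv,
$$
which therefore belongs to $K$. By convexity, $\{t\in\mathbb R:tu+sv\in K\}$ is an interval. It contains $st_k$ for large $k$, and $st_k\to+\infty$, so it contains all large $t$.

$(b)\Rightarrow(c)$. Put $s_k=k$ and choose $t_k\ge k$ with $kt_ku+kv\in K$.

$(c)\Rightarrow(a)$. The points $x_k=s_kt_ku+s_kv$ satisfy (1) with $v_k=v$, and (2) gives $u\in K^\infty$.

$(b)\Leftrightarrow(b')$. Assume $(b)$ and fix $s>0$. For large $t$ we have $2tu+2sv\in K$. Taking midpoints with the points of $N$ gives $tu+sv+\frac12N\subseteq K$, so $tu+sv\in\operatorname{ri}K$. The converse is trivial. ■

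**Remark 3.2** The only property of $\mathbb R^n$ used above, beyond its being a normed space, is that $L$ is closed. The same proof therefore works in any real normed space, provided that $L$ is taken to be the closed affine hull of $K$ and $\operatorname{ri}K$ the interior of $K$ relative to it. Already in $\mathbb R^3$, the hypothesis $x\in\operatorname{ri}K$ cannot be weakened to $x\in K$; see [2, Example 3.9].

### 3.2 Two consequences

The classical first order characterization, an ingredient of the proof in [2], is now a special case.

**Corollary 3.3** *If $K\subseteq\mathbb R^n$ is convex and $x\in\operatorname{ri}K$, then $u\in K^\infty$ if and only if $x+su\in K$ for all $s>0$.*

**Proof.** Apply Proposition 3.1 to the pair $(0,u)$ in place of $(u,v)$, noting that $0\in K^\infty$ and $K^{\infty2}[0]=K^\infty$. ■

The next statement is a form of [2, Propositions 3.5(b) and 3.7] in which no projection appears.

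**Proposition 3.4** *Let $K\subseteq\mathbb R^n$ be convex, $x\in\operatorname{ri}K$ and $u\in K^\infty$. Then*
$$
K^{\infty2}[u]=(K+\mathbb Ru)^\infty=\{v\in\mathbb R^n:\ x+sv\in K+\mathbb Ru\ \text{ for all } s>0\}.
$$

**Proof.** By Corollary 3.3, $x+ru\in K$ for all $r>0$. Hence $K\subseteq K+\mathbb Ru\subseteq\operatorname{aff}K$, and so $x\in\operatorname{ri}(K+\mathbb Ru)$. The second equality is now Corollary 3.3 for the convex set $K+\mathbb Ru$.

If (1) holds, then $s_kv_k=x_k-s_kt_ku\in K+\mathbb Ru$, so $v\in(K+\mathbb Ru)^\infty$. Conversely, let $v$ belong to the third set. For each $k\ge1$ choose $\tau_k\in\mathbb R$ with $x+\tau_ku+2kv\in K$. The midpoint of this point and $x+(|\tau_k|+2k^2)u\in K$ has the form $x+kt_ku+kv$ with $t_k\ge k$. Thus condition $(c)$ of Proposition 3.1 holds, and $v\in K^{\infty2}[u]$. ■

## 4 Second order asymptotic functions

In this section we need one standard fact [6, Lemma 7.3]: if $f$ is proper and convex, $x\in\operatorname{ri}\operatorname{dom}f$ and $\beta>f(x)$, then $(x,\beta)\in\operatorname{ri}\operatorname{epi}f$.

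The following formulas are those of [2, Proposition 4.10], where they are stated for $v\in(\operatorname{dom}f)^{\infty2}[u]$. The argument below does not need that restriction.

**Proposition 4.1** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and convex, let $x\in\operatorname{ri}\operatorname{dom}f$, and suppose that $f^\infty(u)$ is finite. For $v\in\mathbb R^n$ and $s,t>0$, put*
$$
q(s,t)=\frac{f(x+tu+sv)-tf^\infty(u)-f(x)}{s}.
$$
*Then, with limits taken in $[-\infty,+\infty]$,*
$$
f^{\infty2}(u;v)=\sup_{s>0}\,\inf_{t>0}\,q(s,t)=\lim_{s\to+\infty}\,\lim_{t\to+\infty}q(s,t).
$$

**Proof.** Write $E=\operatorname{epi}f$, $\mu=f^\infty(u)$ and $\gamma=f^{\infty2}(u;v)$, so that $(u,\mu)\in E^\infty$. The convex function $q(s,\cdot)$ is either nonincreasing or tends to $+\infty$. Hence $M(s)=\lim_{t\to+\infty}q(s,t)$ exists, and $m(s):=\inf_{t>0}q(s,t)\le M(s)$. Both formulas will follow from the inequalities
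$$
\sup_{s>0}M(s)\ \le\ \gamma\ \le\ \liminf_{s\to+\infty}m(s). \tag{4}
$$

For the first one we may assume $\gamma<+\infty$. Take real numbers $\alpha>\gamma$, $\beta>f(x)$ and $s>0$. By (3), $(v,\alpha)\in E^{\infty2}[(u,\mu)]$. Proposition 3.1, applied to $E$ at $(x,\beta)$, gives
$$
f(x+tu+sv)\le\beta+t\mu+s\alpha\qquad\text{for all large }t.
$$
Thus $M(s)\le\alpha+(\beta-f(x))/s$. Letting $\beta\downarrow f(x)$ and $\alpha\downarrow\gamma$ yields $M(s)\le\gamma$.

For the second one we may assume that the lower limit is not $+\infty$. Let $\alpha$ be a real number exceeding it. There are $s_k\to+\infty$ and $\tau_k>0$ with $q(s_k,\tau_k)<\alpha$, and therefore
$$
(x,f(x))+s_k(v,\alpha)\in E-\tau_k(u,\mu)\subseteq E+\mathbb R(u,\mu).
$$
Dividing by $s_k$ shows that $(v,\alpha)\in(E+\mathbb R(u,\mu))^\infty$. By Proposition 3.4 and (3), $\gamma\le\alpha$. This proves (4). ■

**Conclusions.** For a convex set and a point of its relative interior, the half-line characterization of second order asymptotic directions follows from the definitions and one midpoint identity. The first order characterization and the two difference quotient formulas for proper convex functions can then be deduced from it.
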